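# Epistemic Errors of Multitask Learners: A Counterexample and a Short Proof of the Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epistemic error bound controls the total variation distance between a learner's predictive distribution and a randomly drawn target task. The main theorem of Sloman, Caprio and Kaski (2025) states that this distance exceeds the sum of three error terms by $\alpha$ or more with probability at most $\mathcal V/\alpha^2$, where $\mathcal V$ is the variability of the target tasks. We show that the theorem is vacuous when read literally and false when read as intended, already on three outcomes. We then give a short, self-contained proof of the bound $d\,\mathcal V/\alpha^2$, where $d$ is the affine dimension of the target tasks. The factor $d$ is optimal on every convex family of tasks of dimension $d$. As special cases, we recover the original inequality for binary outcomes and for mixtures of two fixed distributions.

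## 1 INTRODUCTION

A learner that outputs a predictive distribution can be judged by its distance from the distribution that generates the test data. Sloman, Caprio and Kaski (2025), henceforth SCK, call this distance the *epistemic error* $\mathbf e$. Their Theorem 1 relates it to approximation bias ($\mathcal B$), lack of convergence ($\mathcal C$), distribution shift ($\mathcal D$) and target task variability ($\mathcal V$):

$$\Pr(\mathbf e\ge \alpha+\mathcal B+\mathcal C+\mathcal D)\le \frac{\mathcal V}{\alpha^2}.\tag{1}$$

Our aim was a simpler proof of (1) at full strength. **We do not provide one, because (1) is false.** Our first contribution is a counterexample (Proposition 1). No universal constant on the right-hand side repairs the inequality.

Our second contribution is a corrected theorem with the same margin (Theorem 1):

$$\Pr(\mathbf e\ge \alpha+\mathcal B+\mathcal C+\mathcal D)\le \frac{d\,\mathcal V}{\alpha^2}.$$

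Here $d$ counts the independent directions in which target tasks vary. The proof uses one change of coordinates and the Cauchy–Schwarz, triangle and Markov inequalities. It needs neither of the two hypotheses of SCK, and its constant is exact (Theorem 2).

*Example.* Suppose there are three diagnoses, and each hospital sees one of them much more often than the other two. A model that predicts the average over hospitals is badly wrong about any *given* diagnosis at only a third of the hospitals. Yet at every hospital it is badly wrong about *some* diagnosis. The right-hand side of (1) controls the first kind of failure, while epistemic error measures the second.

**Structure of the paper.** Section 2 fixes notation, and Section 3 refutes (1). Section 4 states the corrected bound and its optimality. Section 5 treats special cases, and Section 6 discusses limitations. Proofs not given in the text are in the appendix.

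**Comparison of weak and strong moments** is the classical topic to which the correction belongs. In a $d$-dimensional normed space, the second moment of the norm of a random vector is at most $d$ times the largest second moment of a norm-one linear functional of it. This inequality and its sharpness amount to the fact that the identity map has 2-summing norm $\sqrt d$ (Garling and Gordon, 1971). We prove the case we need directly and claim no novelty for it. What we add is the refutation of (1), of which we know no earlier account, and the resulting sharp epistemic error bounds. Appendix A credits the other ingredients.

## 2 PROBLEM FORMULATION

We work in the setting of SCK. A **task** is a probability distribution $Q$ on a measurable space $(X,\mathbf X)$. A **task distribution** $\mathcal Q$ is the law of a random task, so that $Q(A)$ is a random variable for each event $A\in\mathbf X$. The total variation (TV) distance is

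$$\mathrm d_{\rm TV}(P,P')=\sup_{A\in\mathbf X}|P(A)-P'(A)|.$$

**Definition 1** (Barycenter and variability). For $Q\sim\mathcal Q$, set

$$\overline{\mathcal Q}(A)=\mathbb E\,Q(A),\qquad \mathcal V[\mathcal Q]=\sup_{A\in\mathbf X}\operatorname{Var}Q(A).$$

**Multitask learning.** The learner trains on tasks from a source task distribution $\mathcal Q^S$ and chooses a predictor $\widehat P$ from a model class $\pi$. It is tested on a task $Q^t\sim\mathcal Q^T$. The predictor is held fixed, and probabilities refer to the draw of $Q^t$. Let $P_\star$ be a member of $\pi$ closest to $\overline{\mathcal Q^S}$ in TV distance.

**Definition 2** (Epistemic error and its components). Set $\mathbf e=\mathrm d_{\rm TV}(\widehat P,Q^t)$ and

$$\mathcal B=\mathrm d_{\rm TV}(P_\star,\overline{\mathcal Q^S}),\qquad \mathcal C=\mathrm d_{\rm TV}(\widehat P,P_\star),\qquad \mathcal D=\mathrm d_{\rm TV}(\overline{\mathcal Q^S},\overline{\mathcal Q^T}).$$

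We abbreviate $M=\mathcal B+\mathcal C+\mathcal D$. The triangle inequality gives

$$\mathrm d_{\rm TV}(\widehat P,\overline{\mathcal Q^T})\le M.\tag{2}$$

Any target task distribution is compatible with $M=0$: take $\mathcal Q^S=\mathcal Q^T$ and $\pi=\{\overline{\mathcal Q^T}\}$. We call this the **ideal learner**.

The correction involves one further quantity.

**Definition 3** (Task dimension). The dimension $d(\mathcal Q)$ is the least dimension of a fixed affine space of finite signed measures that contains $Q\sim\mathcal Q$ almost surely. It is $\infty$ if no finite-dimensional space does.

## 3 EPISTEMIC ERROR BOUND

Theorem 1 of SCK asserts (1), with $\mathcal V=\mathcal V[\mathcal Q^T]$, for every predictor, source task distribution and $\alpha>0$. It has two hypotheses.

- **Closedness** (their Assumption 1). For each $Q$ in the support of $\mathcal Q^T$, the set $\{|Q(A)-\overline{\mathcal Q^T}(A)|:A\in\mathbf X\}$ is closed. This is automatic when $X$ is finite.
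- **The multitask condition** (their Definition 3). $\operatorname{Var}Q^t(A)>0$ for every $A\in\mathbf X$.

**Remark 1.** The events $\emptyset$ and $X$ always have variance zero. Taken literally, the multitask condition is therefore never met, and the theorem is true only because it applies to nothing. We make the smallest possible change and require positive variance for all $A\ne\emptyset,X$. A counterexample under this reading is also one under any weaker requirement, such as $\mathcal V[\mathcal Q^T]>0$.

**Proposition 1** (The bound fails on three outcomes). *There is a target task distribution on $X=\{1,2,3\}$ satisfying both hypotheses such that, for the ideal learner and $\alpha=1/3$, the left side of (1) is $1$ and the right side is $1/2$.*

*Proof.* Draw $Q^t$ uniformly from the three tasks

$$\left(\tfrac23,\tfrac16,\tfrac16\right),\qquad\left(\tfrac16,\tfrac23,\tfrac16\right),\qquad\left(\tfrac16,\tfrac16,\tfrac23\right).$$

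The barycenter is uniform, and each task is at TV distance $1/3$ from it. Hence $\mathbf e=1/3$ surely. Every event $A\neq\emptyset,X$ is a singleton or the complement of one, so

$$\operatorname{Var}Q^t(A)=\tfrac13\left(\tfrac13\right)^2+\tfrac23\left(\tfrac16\right)^2=\tfrac1{18}>0.$$

Thus $\mathcal V/\alpha^2=9/18=1/2$. ∎

**Remark 2.** The failure does not depend on perfect learning. For the same target and any learner with $M\le1/24$, (2) gives $\mathbf e\ge 1/3-M\ge1/4+M$ surely, while $\mathcal V/(1/4)^2=8/9$.

Nor does it depend on discreteness. Add to $Q^t$ an independent, centered perturbation of TV size at most $0.01$ that has a density on the zero-sum plane. The new task distribution has a density on the simplex. For the ideal learner $\mathbf e>0.3$ surely, while $\mathcal V\le 1/18+10^{-4}<0.3^2$.

**The gap in the original argument.** The proof of Lemma 3 of SCK applies Chebyshev's inequality to $Q(A)$ for a fixed event $A$. It then takes $A$ to maximize $|Q(A)-\overline{\mathcal Q}(A)|$. That maximizer depends on the random task $Q$, so the fixed-event inequality does not apply to it. The valid part of the argument, combined with (2), gives

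$$\sup_{A\in\mathbf X}\Pr\big(|\widehat P(A)-Q^t(A)|\ge\alpha+M\big)\le\frac{\mathcal V[\mathcal Q^T]}{\alpha^2},$$

with the supremum outside the probability. Proposition 1 also refutes Lemmas 1–3 and Theorem 2 of SCK, and their Corollary 2 if one takes a one-point parameter space. On this example, each of them makes the same claim as (1).

## 4 GENERAL RESULT

**Outline of results.** We first bound the distance from a task to its barycenter (Lemma 1). The idea is to write all the deviations $Q(A)-\overline{\mathcal Q}(A)$ as linear functions of one standardized random vector, whose length then controls every event at once. Inequality (2) extends the bound to imperfect learners under distribution shift (Theorem 1). Finally, we show that the constant is exact (Theorem 2).

### 4.1 Multitask Learning

**Lemma 1** (Distance to the barycenter depends on variability and dimension). *Given a task distribution $\mathcal Q$ with $d=d(\mathcal Q)<\infty$ and $Q\sim\mathcal Q$,*

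$$\mathbb E\,\mathrm d_{\rm TV}(Q,\overline{\mathcal Q})^2\le d\,\mathcal V[\mathcal Q].$$

The left side is the expectation of a supremum over events, and $\mathcal V$ is the supremum of the corresponding expectations. Lemma 1 says that exchanging the two costs at most a factor $d$.

### 4.2 Imperfect Learning Under Distribution Shift

**Theorem 1** (Corrected epistemic error bound). *Given any predictor and source task distribution, a target task distribution $\mathcal Q^T$ with $d=d(\mathcal Q^T)<\infty$, and $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le\frac{d\,\mathcal V[\mathcal Q^T]}{\alpha^2}.\tag{3}$$

*The same holds with $\mathcal B+\mathcal C+\mathcal D$ replaced by any upper bound on $\mathrm d_{\rm TV}(\widehat P,\overline{\mathcal Q^T})$.*

The attribution of error to three sources is therefore unaffected. Only the probability of exceeding the margin changes.

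Theorem 1 also corrects Theorem 2 of SCK, which replaces $\mathcal D$ by $\mathcal D_{\rm learner}=\mathrm d_{\rm TV}(P_\star,\overline{\mathcal Q^T})-\mathcal B$. Indeed, $\mathrm d_{\rm TV}(\widehat P,\overline{\mathcal Q^T})\le\mathcal B+\mathcal C+\mathcal D_{\rm learner}$ by the triangle inequality.

### 4.3 Optimality

**Theorem 2** (The dimension factor is necessary). *The following hold for the ideal learner.*

*(a) Given $n\ge2$ and $p\in(0,1]$, there are $\alpha>0$ and a target task distribution on $n$ outcomes, of dimension $n-1$, for which both sides of (3) equal $p$.*

*(b) Given $\alpha\in(0,1)$ and $\eta>0$, there is a target task distribution on a finite space with $\mathcal V\le\eta$ and $\Pr(\mathbf e\ge\alpha)=1$.*

*(c) Given a convex set $F$ of tasks of affine dimension $d$, where $1\le d<\infty$, there are $\alpha>0$ and a target task distribution on $F$, of dimension $d$, for which both sides of (3) equal $1$.*

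*The examples in (a) and (b) satisfy both hypotheses of Section 3, read as in Remark 1. In (c), the variance is positive at every event whose probability is not constant on $F$.*

Part (b) rules out every bound $f(\mathcal V,\alpha)$ that tends to zero with $\mathcal V$. Part (c) shows that (1) holds throughout a convex family of tasks if and only if that family lies on a line.

## 5 SPECIAL CASES

**Finite sample spaces and mixtures** have an explicit bound on the dimension. Mixtures of $k$ fixed distributions lie in an affine space of dimension at most $k-1$, and every task on $k$ outcomes is such a mixture.

**Corollary 1** (Mixtures of fixed tasks). *If $|X|=k$, or if every target task is a mixture of the same $k$ distributions, then for all $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le\frac{(k-1)\,\mathcal V[\mathcal Q^T]}{\alpha^2}.$$

*In particular, (1) holds for $k=2$.*

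**Bayesian transfer learning** obtains $\widehat P$ and $P_\star$ by averaging a model $P(\cdot\mid\vartheta)$ over parameter distributions $P_1^\Theta$ and $P_\star^\Theta$. Since $\vartheta\mapsto P(A\mid\vartheta)$ takes values in $[0,1]$, we have $\mathcal C\le\mathcal C^\Theta:=\mathrm d_{\rm TV}(P_1^\Theta,P_\star^\Theta)$. Hence (3) holds with $\mathcal C^\Theta$ in place of $\mathcal C$, which corrects Corollary 2 of SCK.

**Infinite-dimensional task families** require a different measure of variability, by Theorem 2(b). When tasks have densities, the following one suffices.

**Proposition 2** (A bound from pointwise variability). *Suppose that $Q^t$ has a density $q^t(x)$, jointly measurable in the task and $x$, with respect to a fixed $\sigma$-finite measure $\mu$. Let $s(x)$ be the standard deviation of $q^t(x)$. Then for all $\alpha>0$,*

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le\frac1{\alpha^2}\Big(\frac12\int s\,d\mu\Big)^2.$$

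## 6 DISCUSSION

The variability $\mathcal V$ controls a learner's error on an event chosen before the target task is drawn. Epistemic error concerns the worst event for the task that was actually drawn. For $d$-dimensional tasks, passing from the first guarantee to the second costs a factor of exactly $d$ in the worst case.

**Limitations.** Theorem 1 is weaker than (1) when $d\ge2$, as it must be. It is informative only when $\alpha>\sqrt{d\,\mathcal V}$. Affine dimension is also not a parameter count: a Gaussian location family has infinite affine dimension, and there one must use a bound such as Proposition 2. Finally, our optimality results concern the worst case, and particular task distributions may concentrate much better.

# Appendix

Appendix A credits earlier ideas. Appendix B contains the remaining proofs. Appendix C corrects the cross-entropy bound of SCK, and Appendix D revisits their Iris experiment.

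## A ADDITIONAL RELATED WORKS

**Epistemic error bounds**, the quantities $\mathcal B,\mathcal C,\mathcal D$, and the decomposition (2) are due to SCK.

**Multivariate Chebyshev inequalities** control the Mahalanobis length of a random vector (Chen, 2007). Our proof of Lemma 1 standardizes the vector as in Navarro (2013). It then controls all linear functionals at once by Cauchy–Schwarz, as in the simultaneous intervals of Scheffé (1953).

**The geometry of normed spaces** supplies Theorem 2(c), which adapts the standard argument from John's theorem for the 2-summing norm of the identity. Latała and Nayar (2019) compare weak and strong moments of higher order.

**Uniformity testing** uses random perturbations of the uniform distribution as hard instances (Paninski, 2008). The explicit examples in Appendix B.2 are of this kind.

## B PROOFS

We write $|\cdot|$ for the Euclidean norm of a vector.

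### B.1 General Result

*Proof of Lemma 1.* The case $d=0$ is trivial. Otherwise, let $L$ be a $d$-dimensional affine space containing $Q$ almost surely. The evaluations $Q\mapsto Q(A)$ separate the points of $L$, so some $d$ of them form affine coordinates $R=(Q(A_1),\dots,Q(A_d))$ on $L$. The covariance matrix $\Sigma$ of $R$ is invertible, since otherwise $Q$ would lie almost surely in a smaller affine space. Thus $Y=\Sigma^{-1/2}(R-\mathbb ER)$ gives affine coordinates on $L$ with mean zero and identity covariance.

Each evaluation is affine on $L$. So there are deterministic $b_A\in\mathbb R$ and $c_A\in\mathbb R^d$ with

$$Q(A)=b_A+\langle c_A,Y\rangle\qquad\text{for all }Q\in L,\ A\in\mathbf X.$$

Taking means and variances gives $b_A=\overline{\mathcal Q}(A)$ and $|c_A|^2=\operatorname{Var}Q(A)\le\mathcal V[\mathcal Q]$. By Cauchy–Schwarz,

$$\mathrm d_{\rm TV}(Q,\overline{\mathcal Q})^2=\sup_A\,\langle c_A,Y\rangle^2\le\mathcal V[\mathcal Q]\,|Y|^2.$$

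Now take expectations and use $\mathbb E|Y|^2=d$. ∎

The same representation shows that the TV distance from $Q$ to any fixed distribution is a Lipschitz function of $Y$, and hence measurable.

*Proof of Theorem 1.* Let $M'$ be any upper bound on $\mathrm d_{\rm TV}(\widehat P,\overline{\mathcal Q^T})$. By (2), $M$ is one. The triangle inequality, Markov's inequality and Lemma 1 give

$$\Pr(\mathbf e\ge\alpha+M')\le\Pr\big(\mathrm d_{\rm TV}(Q^t,\overline{\mathcal Q^T})\ge\alpha\big)\le\frac{d\,\mathcal V[\mathcal Q^T]}{\alpha^2}.\qquad∎$$

### B.2 Optimality

*Proof of Theorem 2(a) and (b).* Fix $1\le m<n$ and $\tau\in(0,1]$. Let $S$ be a uniformly random $m$-element subset of $X=\{1,\dots,n\}$. Let $U$ and $U_S$ be the uniform distributions on $X$ and $S$, and set

$$Q^t=(1-\tau)U+\tau U_S.\tag{4}$$

The barycenter is $U$, so the ideal learner has $\mathbf e=\tau(n-m)/n$ surely. If $A$ has $k$ elements, then $|A\cap S|$ is hypergeometric with variance $m\frac kn(1-\frac kn)\frac{n-m}{n-1}$. Therefore

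$$\operatorname{Var}Q^t(A)=\frac{\tau^2\,k(n-k)(n-m)}{m\,n^2(n-1)}.\tag{5}$$

This is positive for $0<k<n$, and $X$ is finite, so both hypotheses hold.

For (a), take $m=\lfloor n/2\rfloor$ and $\alpha=\tau(n-m)/n$. The maximum of $k(n-k)$ is $m(n-m)$, so (5) gives $\mathcal V=\alpha^2/(n-1)$. Lemma 1 forces $d\ge n-1$, and hence $d=n-1$. Both sides of (3) equal $1$. For general $p$, draw the task from (4) with probability $p$ and use $U$ otherwise. This preserves the barycenter and the dimension, and multiplies the exceedance probability and every variance by $p$.

For (b), take $\tau=1$. By (5), $\mathcal V\le1/(4m)$. Choose $m\ge1/(4\eta)$, and then $n$ so large that $1-m/n\ge\alpha$. ∎

Part (c), and no other result, uses the following theorem.

**John's theorem** (John, 1948; see Gruber and Schuster, 2005, Theorem 1). *A real normed space $(E,\|\cdot\|)$ of finite dimension $d\ge1$ has an inner product, with norm $|\cdot|$, finitely many vectors $u_j$, and weights $\lambda_j>0$ such that, for all $z\in E$,*

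$$\|z\|\le|z|,\qquad\|u_j\|=|u_j|=1,\qquad\sum_j\lambda_j\langle z,u_j\rangle^2=|z|^2,\qquad\sum_j\lambda_j=d.$$

*Proof of Theorem 2(c).* Apply John's theorem to $E=\operatorname{span}(F-F)$ with $\|z\|=\sup_A|z(A)|$. Choose $P$ in the relative interior of $F$, and $\alpha>0$ so small that all the measures $P\pm\alpha u_j$ lie in $F$. Draw $j$ with probability $\lambda_j/d$, draw an independent fair sign, and set $Q^t=P\pm\alpha u_j$. The barycenter is $P$, and $\mathbf e=\alpha$ surely.

For each event $A$, choose $f_A\in E$ with $z(A)=\langle f_A,z\rangle$ for all $z\in E$. Since $|z(A)|\le\|z\|\le|z|$, we have $|f_A|\le1$. Hence

$$\operatorname{Var}Q^t(A)=\frac{\alpha^2}d\sum_j\lambda_j\langle f_A,u_j\rangle^2=\frac{\alpha^2|f_A|^2}{d}\le\frac{\alpha^2}d.$$

This variance vanishes only if $f_A=0$, that is, only if the probability of $A$ is constant on $F$. Lemma 1 gives $\alpha^2\le d(\mathcal Q^T)\,\mathcal V$, while $d(\mathcal Q^T)\le d$ and $\mathcal V\le\alpha^2/d$. So equality holds in all three. ∎

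### B.3 Special Cases

*Proof of Proposition 2.* By Tonelli's theorem, $\mathbb E\,q^t$ is a density of the barycenter. Put $z=q^t-\mathbb E\,q^t$. By Tonelli and Cauchy–Schwarz,

$$\mathbb E\,\mathrm d_{\rm TV}(Q^t,\overline{\mathcal Q^T})^2=\frac14\iint\mathbb E|z(x)z(y)|\,d\mu(x)\,d\mu(y)\le\Big(\frac12\int s\,d\mu\Big)^2.$$

Use this in place of Lemma 1 in the proof of Theorem 1. ∎

## C CONVERSION TO GENERALIZATION BOUNDS

Corollary 1 of SCK bounds the cross-entropy loss in excess of the entropy of the target task. This excess is $\mathrm D_{\rm KL}(Q^t\|\widehat P)$, with natural logarithms. Their statement is the inequality below with constant $1$ in place of $2$ on the right. It too is false, but its correction needs no dimension factor.

**Proposition 3** (The cross-entropy bound loses a factor of two). *Given a finite $X$, a predictor with mass function $\widehat p\ge v>0$, any source and target task distributions, and $\alpha>0$,*

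$$\Pr\Big(\mathrm D_{\rm KL}(Q^t\|\widehat P)\ge\frac2v(\alpha+M)^2\Big)\le\frac{2\,\mathcal V[\mathcal Q^T]}{\alpha^2}.$$

*No smaller universal constant can replace the $2$ on the right.*

*Proof.* Let $\bar q=\mathbb E\,q^t$ and $z=q^t-\bar q$. Since $\sum_xz(x)=0$, the average of $z(A)^2$ over all subsets $A\subseteq X$ is $|z|^2/4$. Taking expectations gives $\mathbb E|z|^2\le4\mathcal V$.

By (2), the positive and negative parts of $\bar q-\widehat p$ each have total mass at most $M$. Hence $|\bar q-\widehat p|\le\sqrt2M$. As in the usual proof of the reverse Pinsker inequality (see Sason and Verdú, 2015), $\log u\le u-1$ gives

$$\mathrm D_{\rm KL}(Q^t\|\widehat P)\le\sum_x\frac{(q^t(x)-\widehat p(x))^2}{\widehat p(x)}\le\frac{(|z|+\sqrt2M)^2}{v}.$$

The event in the statement therefore implies $|z|^2\ge2\alpha^2$, and Markov's inequality gives the bound.

For optimality, use (4) with $n$ even, $m=n-1$, $\tau=1$, and the ideal learner. Take $v=1/n$ and $\alpha^2=1/(2n^2)$. Then, surely,

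$$\mathrm D_{\rm KL}(Q^t\|U)=\log\frac n{n-1}>\frac1n=\frac{2\alpha^2}v.$$

By (5), $\mathcal V/\alpha^2=n^2/(2(n-1)^2)$. This equals $8/9$ at $n=4$ and tends to $1/2$. Since the displayed inequality is strict, one may also take $\tau$ slightly below $1$, so that all tasks have full support. ∎

## D THE IRIS DEMONSTRATION

The Iris experiment of SCK uses $\alpha=1/2$. Its target tasks are the three point masses, drawn with probabilities $1-2\zeta/3$, $\zeta/3$ and $\zeta/3$, where $\zeta$ is the target corruption parameter.

Suppose $3/4<\zeta\le1$. The largest of these probabilities is $p=1-2\zeta/3\in[1/3,1/2)$. The ideal learner then has $\mathbf e\ge1-p>1/2$ on every task, whereas

$$\mathcal V/\alpha^2=4p(1-p)\in[8/9,1).$$

So the target distributions of that experiment already include counterexamples to (1). SCK report apparent exceedances when the theoretical bound is near $1$, and point to the inaccuracy of a normal approximation there. We have not rerun their experiment, but the calculation shows that (1) does fail in that range.
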